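\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\usepackage[round,comma]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbf{E}}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\pmi}{\{-1,1\}}
\newcommand{\eps}{\epsilon}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\noindent\textbf{Proof:}}{\hfill$\Box$\medskip}

\title{Limits of Learning DNF Expressions from Spectrum in Any Basis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A DNF expression can be approximated from estimates of its Fourier coefficients alone. For a product distribution with means in $[-1+c,1-c]$, \citet{Feldman:12} showed that estimates within $(\eps/s)^{O(1/c)}$ determine an $s$-term DNF up to error $\eps$. His reconstruction algorithm works in every orthonormal basis. We ask how far the exponent can be lowered, either by a better analysis or by a better basis.

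We determine the optimal exponent up to a factor of $6$ for every $c\in(0,1]$. Let $\alpha=\log_2(4/c-2)$. Fourier coefficients within $(\eps/(20s))^{\alpha}$ suffice. On the other hand, on $\poly(s/c)$ variables and for \emph{every} orthonormal basis, there are two monotone $s$-term DNF expressions that disagree with probability at least $1/6$, although all their coefficients agree to within $s^{-\alpha/6}$. The proof uses a general optimality property of the Fourier basis: for every basis on $n$ variables there is a set of $n^{\Omega(1)}$ variables such that no function of them has a coefficient substantially heavier than its heaviest Fourier coefficient. We also show that an exponent of order $\log(1/c)$ remains necessary, at error $1/s$, when the learner may examine many adaptively chosen bases. This model includes boosting-based Fourier algorithms and statistical queries. For $c=n^{-\Omega(1)}$ both lower bounds are $n^{\Omega(\log n)}$.
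\end{abstract}

\section{Introduction}
Whether DNF expressions are efficiently learnable has been a guiding question of learning theory since the work of \citet{Valiant:84}. The best-known positive result is the Harmonic Sieve of \citet{Jackson:97}, which learns them with membership queries over the uniform distribution. It searches for heavy Fourier coefficients \citep{GoldreichLevin:89,KushilevitzMansour:93} of a sequence of reweightings of the target. \citet*{KalaiST:09} found that the coefficients of the target itself are enough, and used this to learn DNF from random examples over smoothed product distributions. \citet{Feldman:12} gave a simple explanation: any $[-1,1]$-valued function whose spectrum is entrywise close to that of a DNF is close to the DNF, and such a function can be built efficiently.

For product distributions, these algorithms assume that the distribution is \emph{$c$-bounded}, that is, the mean of each $\pm1$ variable lies in $[-1+c,1-c]$. The parameter $c$ enters the exponent. To approximate an $s$-term DNF with error $\eps$, Feldman's analysis asks for every low-degree coefficient to accuracy roughly
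\begin{equation}\label{eq:feldman}
(\eps/s)^{\frac12+\frac{1}{2\log(2/(2-c))}}=(\eps/s)^{\Theta(1/c)} .
\end{equation}
Neither finding the coefficients nor building a function from them requires a bound on the bias. The dependence on $c$ therefore comes down to a structural question: how accurately must the spectrum of a DNF be known?

Feldman also observed that his reconstruction procedure applies to an arbitrary orthonormal basis, and \citet{HeidariKhardon:25} have since used it with a basis designed for Bayesian networks. So a poor exponent might only mean that the usual basis is a poor choice for biased bits. A full answer has to account for all bases.

\subsection{Our Results}
Throughout, logarithms are to base $2$ and
$$\alpha=\alpha(c)=\log(4/c-2).$$
Thus $\alpha(1)=1$, and $\alpha(c)=\log(1/c)+O(1)$. We show that $\alpha$ is the right exponent up to a factor of $6$, and that no choice of basis changes this.

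Our main result (Th.~\ref{th:main}) is the lower bound. Let each variable have mean $1-c$, let $s$ be large and let $n\geq (s/c)^{C_0}$ for an absolute constant $C_0$. For every orthonormal basis $\Psi$ there are monotone $s$-term DNF expressions $f,f'$ with
$$\pr[f\neq f']\geq 1/6\qquad\mbox{and}\qquad \max_{\psi\in\Psi}|\la f,\psi\ra-\la f',\psi\ra|\leq s^{-\alpha/6}.$$
The bound covers coefficients of all degrees and involves no computational restriction. In particular, no fixed polynomial accuracy works for all constants $c$. When $s$ and $1/c$ are small powers of $n$, the required accuracy is $n^{-\Omega(\log n)}$. Conversely, a short argument shows that accuracy $(\eps/(20s))^\alpha$ suffices in the Fourier basis, using only coefficients of degree at most $2\log(20s/\eps)$ (Cor.~\ref{cor:upper}). As $c\to0$, this reduces the exponent in (\ref{eq:feldman}) exponentially.

The lower bound has two ingredients. The first is an example for the Fourier basis (Th.~\ref{th:pair}). We simulate a nearly fair bit by the AND of about $1/c$ biased variables. The correlation of this bit with any nonconstant basis function is $O(\sqrt c)$. Its negation needs about $1/c$ terms, so a parity of many such bits is too expensive. We instead build two \emph{monotone} formulas in these bits that are far apart and have exactly the same moments up to degree $\Omega(\log s)$. Every coefficient of their difference then contains $\Omega(\log s)$ factors of order $\sqrt c$.

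The second ingredient transfers examples from the Fourier basis to all other bases, and is not specific to DNF. For every fixed $\delta>0$ and every orthonormal basis $\Psi$, there is a set $R$ of $n^{\Omega(1)}$ variables such that all functions $h$ of these variables satisfy
$$\max_{\psi\in\Psi}|\la h,\psi\ra|\leq 2\max_{A\subseteq R}\ (1+\delta)^{|A|}\,|\hat h(A)|$$
(Th.~\ref{th:transfer}). In this sense the Fourier basis is the best basis for any class that is closed under renaming of variables. For example, over the uniform distribution the known accuracy $\Theta(\eps/s)$ cannot be relaxed to $s^{-0.99}$ by a change of basis (Cor.~\ref{cor:uniform}).

Finally, we let the learner request approximate spectra in many bases, each chosen after seeing the earlier answers. A different construction shows that, for small $c$, error $1/s$ requires either $s^{\Omega(\alpha)}$ requests or accuracy $s^{-\Omega(\alpha)}$ (Th.~\ref{th:adaptive}). A single request for the Fourier spectrum is thus optimal up to a constant factor in the exponent. For constant error we obtain the slightly weaker adaptive bound $s^{\Omega(\alpha/\log\alpha)}$, and we do not know whether this loss is necessary. All our lower bounds concern learning from coefficients. They do not apply to algorithms that use membership queries in other ways.

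\smallskip
\noindent{\bf Related work.}
The closest results are those of \citet{Feldman:12} and \citet{HeidariKhardon:25}. The latter compute the exact spectral norm of a term over a product distribution. Inserting this value into Feldman's argument gives an exponent of order $1/\sqrt c$. Our upper bound improves on both for small $c$, while theirs have better constants for $c$ near $1$. Heidari and Khardon also prove lower bounds on the spectral norm of terms in their basis. Such bounds limit one method of analysis in one basis, and do not show that the spectrum fails to determine the function. \citet{Gheorghiu:27} gives lower bounds on the number of parities needed to approximate a DNF in $L_1$ over the uniform distribution, where polynomial accuracy does suffice for our problem.

Statistical query lower bounds over the uniform distribution are known for DNF \citep{BlumFJKMR:94} and, recently, for monotone DNF \citep{ForoughmandGoliaei:26}. They do not extend to our model, in which a single request learns those classes. The latter work, like our Section~\ref{sec:pair}, takes a disjunction of rare monotone gates with controlled moments, in the style of Tribes \citep{BenOrLinial:85}. Our gates are slice functions, a familiar tool in lower bounds for monotone classes \citep{BlumBL:98}. In Section~\ref{sec:adaptive} we encode an index by the position of the only rare value in a block, and accept invalid encodings with additional terms. This device is from \citet{DanielyVardi:21}, who used it for conditional hardness of learning from random examples.

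\smallskip
\noindent{\bf Organization.}
Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:pair} constructs the example for the Fourier basis, and Section~\ref{sec:transfer} proves the transfer theorem. The lower bounds for learning appear in Section~\ref{sec:apps}.

\section{Preliminaries}
Let $[n]=\{1,\ldots,n\}$. Boolean functions map $\pmi^n$ to $\pmi$, with $1$ meaning true. A function is \emph{bounded} if its values lie in $[-1,1]$. An $s$-term DNF is an OR of at most $s$ ANDs of literals, and it is \emph{monotone} if no literal is negated. An algorithm \emph{learns with error $\eps$} if, for every target $f$ in the class, with probability at least $2/3$ it outputs a Boolean $h$ with $\pr[h\neq f]\leq\eps$. The distribution is known to the algorithm.

\smallskip
\noindent{\bf Product distributions.}
For $\mu\in(-1,1)^n$, let $D_\mu$ be the product distribution with $\E[x_i]=\mu_i$. We write $\la f,g\ra=\E[fg]$ and $\|f\|_q=\E[|f|^q]^{1/q}$, the distribution being clear from the context. The Fourier basis of $D_\mu$ consists of the orthonormal functions
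$$\phi_A(x)=\prod_{i\in A}\frac{x_i-\mu_i}{\sqrt{1-\mu_i^2}},\qquad A\subseteq[n].$$
The coefficient $\hat f(A)=\la f,\phi_A\ra$ has \emph{degree} $|A|$. For $c\in(0,1]$ we always write
$$p=c/2,\qquad \tau=\sqrt{p/(1-p)}\leq 1,\qquad\mbox{so that}\qquad 2^{-\alpha}=\tau^2/2 .$$
Our lower bounds use the $c$-bounded distribution $D^c$ in which every variable equals $-1$ with probability $p$. Over $D^c$, we have $\phi_A(x)=\tau^{|A|}$ whenever $x_i=1$ for all $i\in A$.

\smallskip
\noindent{\bf Spectral queries.}
The only property of a basis that we use is Bessel's inequality.
\begin{definition}
A finite family $\Psi$ of real functions is a \emph{Bessel family} if $\sum_{\psi\in\Psi}\la h,\psi\ra^2\leq\|h\|_2^2$ for every $h$. A \emph{spectral query} to $f$ with tolerance $\gamma$ is a Bessel family $\Psi$. A valid answer is any vector $(v_\psi)_{\psi\in\Psi}$ with $|v_\psi-\la f,\psi\ra|\leq\gamma$ for all $\psi$.
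\end{definition}
Taking $h=\psi$ shows that $\|\psi\|_2\leq1$ for each member of a Bessel family. An algorithm that uses spectral queries has unlimited computing power and must succeed for all valid answers.

Every orthonormal basis is a Bessel family. So is a single bounded function, and hence spectral queries can simulate statistical queries over a known distribution. So is $\{u\phi_A\}_{A\subseteq[n]}$ for bounded $u$. Any bounded function of the pair $(x,f(x))$ can be written as $u(x)f(x)+v(x)$ with $u,v$ bounded and known. One spectral query therefore returns the spectrum of a reweighting of $f$, as needed in a round of the Harmonic Sieve.

\smallskip
\noindent{\bf Known results.}
The next two statements are used only for the upper bound.
\begin{lemma}[{\citealp[Lemma 3.4]{Feldman:12}}]\label{lem:feldman}
Let $f=\sgn(P)$, where $|P(x)|\geq1$ for all $x$, and let $P'$ have degree at most $d$. Over any $D_\mu$, every bounded $g$ satisfies
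$$\E[|f-g|]\leq \sum_A|\widehat{P'}(A)|\cdot\max_{|A|\leq d}|\hat f(A)-\hat g(A)|+2\,\E[|P-P'|].$$
\end{lemma}
\begin{theorem}[{\citealp{KalaiST:09}; \citealp[Theorems 2.2 and 4.2]{Feldman:12}}]\label{th:algo}
Given $\mu$, $d$, $\gamma$ and membership queries to a Boolean $f$, one can in time $\poly(n,1/\gamma)$, with probability at least $2/3$, estimate all $\hat f(A)$ within $\gamma$ and compute from these estimates a bounded $g$ with $\max_{|A|\leq d}|\hat f(A)-\hat g(A)|\leq5\gamma$.
\end{theorem}
We also need the lemma of \citet{Bonami:70}: a polynomial $X$ of degree $\ell$ in independent uniform signs satisfies $\E[X^4]\leq9^\ell\,\E[X^2]^2$.

\section{A Sufficient Condition for Approximation}\label{sec:upper}
Over a $c$-bounded distribution, a term of probability $\eps/s$ can have length of order $\log(s/\eps)/c$. This is the source of the exponent in (\ref{eq:feldman}). We keep the long terms and truncate their Fourier expansions.

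\begin{lemma}\label{lem:term}
Let $t$ be a $\{0,1\}$-valued term of any length. Over a $c$-bounded distribution,
$$\sum_A2^{|A|}\,\hat t(A)^2\leq1\qquad\mbox{and}\qquad\sum_A\tau^{|A|}\,|\hat t(A)|\leq1 .$$
\end{lemma}
\begin{proof}
We may assume that the literals of $t$ are on distinct variables. Let the literal on $x_i$ be false with probability $p_i\geq p$. Its indicator is $(1-p_i)\pm\sqrt{p_i(1-p_i)}\,\phi_{\{i\}}$, and $t$ is the product of these indicators. The first sum equals $\prod_i\big((1-p_i)^2+2p_i(1-p_i)\big)=\prod_i(1-p_i^2)$. The second equals $\prod_i\big(1-p_i+\tau\sqrt{p_i(1-p_i)}\big)$, and each factor is at most $1$ because $\tau\leq\sqrt{p_i/(1-p_i)}$.
\end{proof}

\begin{theorem}\label{th:upper}
Let $f$ be an $s$-term DNF, $\eps\in(0,1)$ and $d=\lfloor2\log(s/\eps)\rfloor$. Over a $c$-bounded distribution, every bounded $g$ satisfies
$$\E[|f-g|]\leq3\eps\,(s/\eps)^{\alpha}\cdot\max_{|A|\leq d}|\hat f(A)-\hat g(A)|+4\eps .$$
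\end{theorem}
\begin{proof}
Let $t_i$ be the terms of $f$, and let $t_i'$ be the part of degree at most $d$ in the Fourier expansion of $t_i$. By Lemma~\ref{lem:term},
$$\|t_i-t_i'\|_2\leq2^{-(d+1)/2}\leq\eps/s\qquad\mbox{and}\qquad\sum_A|\widehat{t_i'}(A)|\leq\tau^{-d}\leq(s/\eps)^{\alpha-1}.$$
Put $P=2\sum_it_i-1$ and $P'=2\sum_it_i'-1$. Then $\E[|P-P'|]\leq2\eps$, and $\sum_A|\widehat{P'}(A)|\leq2s(s/\eps)^{\alpha-1}+1\leq3\eps(s/\eps)^\alpha$. Apply Lemma~\ref{lem:feldman}.
\end{proof}

\begin{corollary}\label{cor:upper}
Let $\gamma=(\eps/(20s))^\alpha$. Over any $c$-bounded product distribution, $s$-term DNF expressions are learnable with error $\eps$ from one spectral query of tolerance $\gamma$. They are also learnable with membership queries in time $\poly(n,1/\gamma)=\poly(n)\cdot(2s/\eps)^{O(\log(2/c))}$.
\end{corollary}
\begin{proof}
Use Theorem~\ref{th:upper} with $\eps/20$ in place of $\eps$. If the coefficients of a bounded $g$ up to degree $d$ are within $5\gamma$ of those of $f$, then $\pr[\sgn(g)\neq f]\leq\E[|f-g|]\leq19\eps/20$. For the first claim, query the Fourier basis and take any bounded $g$ for which the answer is valid. For the second, obtain $g$ from Theorem~\ref{th:algo}.
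\end{proof}

\section{Construction of DNF Expressions with Nearly Equal Spectra}\label{sec:pair}
We first split almost all of the middle layer of a cube into two parts with equal low-degree moments. The proof is the pigeonhole argument of Siegel's lemma.

\begin{lemma}\label{lem:split}
For every $w$ there are disjoint families $\F,\F'$ of $w$-element subsets of $[2w]$ such that:
\begin{enumerate}
\item every $J\subseteq[2w]$ with $|J|\leq0.99w$ is contained in equally many members of $\F$ and of $\F'$;
\item $|\F|+|\F'|=(1-o(1))\binom{2w}{w}$ as $w\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Among the disjoint pairs with the first property, take one with $|\F|+|\F'|$ maximum. Let $u<2^{2w}$ be the number of unused $w$-element sets, and let $V$ be the number of sets $J$ of size at most $0.99w$. For each family of unused sets, record how many of its members contain each such $J$. There are $2^u$ families and at most $(u+1)^V\leq2^{2wV}$ possible records. If $u>2wV$, two distinct families have the same record. After deleting their common members we could add one to $\F$ and the other to $\F'$, contradicting maximality. So $u\leq2wV$. Hoeffding's inequality gives $V\leq4^we^{-w/10^4}$, whereas $\binom{2w}{w}\geq4^w/(2w+1)$.
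\end{proof}

The weight $2^{|A|/200}$ in the next statement leaves room for the change of basis in Section~\ref{sec:transfer}.

\begin{theorem}\label{th:pair}
There is an absolute constant $s_0$ such that for all $s\geq s_0$ and $c\in(0,1]$ there are monotone $s$-term DNF expressions $f,f'$ on at most $4s/c$ variables that satisfy, over $D^c$,
$$\pr[f\neq f']\geq\frac16\qquad\mbox{and}\qquad\max_A\ 2^{|A|/200}\,|\hat f(A)-\widehat{f'}(A)|\leq\frac12\,s^{-\alpha/6}.$$
\end{theorem}
\begin{proof}
Let $m$ be the least integer for which $\beta=(1-p)^m$ is at most $1/3$. Since $p\leq1/2$, we have $1/6<\beta\leq1/3$ and $m\leq1+(\ln3)/p\leq4/c$. In particular, $1/7.2<\beta(1-\beta)\leq2/9$. Set
$$w=\left\lfloor\frac{\log s}{\log7.2}\right\rfloor,\qquad\pi=\binom{2w}{w}\big(\beta(1-\beta)\big)^w,\qquad M=\left\lfloor\frac1{2\pi}\right\rfloor .$$
Note that $\pi\leq(8/9)^w$. All $o(1)$ terms below tend to $0$ as $s\to\infty$, uniformly in $c$.

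\emph{The formulas.} Take $M$ groups, each made of $2w$ blocks of $m$ variables, with all blocks disjoint. For a block $b$, let $z_b\in\{0,1\}$ be the AND of its variables. These bits are independent with mean $\beta$. Let $Z_i\subseteq[2w]$ be the set of blocks of group $i$ with $z_b=1$. With $\F,\F'$ from Lemma~\ref{lem:split}, let $G_i$ be the indicator that $|Z_i|>w$ or $Z_i\in\F$. Define $G_i'$ in the same way from $\F'$, and put
$$f=1-2\prod_{i\leq M}(1-G_i),\qquad f'=1-2\prod_{i\leq M}(1-G_i').$$
The function $G_i$ has a monotone DNF with one term for each member of $\F$ and one for each set of $w+1$ blocks. So $f$, and likewise $f'$, has at most $2M\binom{2w}{w}\leq(\beta(1-\beta))^{-w}\leq s$ terms. There are $2wM\leq s$ blocks, and hence at most $4s/c$ variables.

\emph{Distance.} We have $\pr[|Z_i|=w]=\pi$. For $j\geq w$, the ratio of $\pr[|Z_i|=j+1]$ to $\pr[|Z_i|=j]$ is at most $\beta/(1-\beta)\leq1/2$. Thus $\pr[|Z_i|\geq w]\leq2\pi$. The two formulas disagree whenever one group has $Z_i\in\F\cup\F'$ and all the others have $|Z_i|<w$. For large $s$ this gives
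$$\pr[f\neq f']\geq M\cdot(1-o(1))\pi\cdot(1-2\pi)^{M-1}=\frac{1-o(1)}{2e}\geq\frac16 .$$

\emph{Moments.} Let $h=f-f'$, which is a function of the bits $z_b$. If $J$ is a set of at most $0.99w$ blocks of group $i$, then $\E[(G_i-G_i')\prod_{b\in J}z_b]=0$. This follows from Lemma~\ref{lem:split}, since all values of $Z_i$ of size $w$ are equally likely. By independence of the groups, $\prod_i(1-G_i)$ and $\prod_i(1-G_i')$ have the same correlation with every monomial in $z$ of degree at most $0.99w$. So $h$ is orthogonal to all polynomials in $z$ of degree at most $0.99w$.

\emph{Spectrum.} Fix a set $A$ of variables, let $A_b$ be its part in block $b$, and let $J=\{b:A_b\neq\emptyset\}$. For $b\in J$, the function $\phi_{A_b}$ has mean zero and equals $\tau^{|A_b|}$ when $z_b=1$. Therefore $\E[\phi_{A_b}\mid z_b]=\tau^{|A_b|}(z_b-\beta)/(1-\beta)$, and
$$\hat h(A)=\tau^{|A|}\cdot\E\Big[h\prod_{b\in J}\frac{z_b-\beta}{1-\beta}\Big].$$
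This vanishes if $|J|\leq0.99w$. Each factor in the product has second moment $\beta/(1-\beta)\leq1/2$, so in all cases the Cauchy--Schwarz inequality gives $|\hat h(A)|\leq2\tau^{|A|}2^{-|J|/2}$.

Let $K=2^{1/200}$. We claim that $(K\tau)^{|A_b|}\leq K^2\tau$ for $b\in J$. This is clear if $K\tau\leq1$. Otherwise $p>0.49$, so $m=2$ and $(K\tau)^{|A_b|}\leq K^2\tau^2\leq K^2\tau$. Since $\tau/\sqrt2=2^{-\alpha/2}$ and $\alpha\geq1$, every nonzero coefficient satisfies
$$K^{|A|}|\hat h(A)|\leq2\big(K^2\,2^{-\alpha/2}\big)^{|J|}\leq2\cdot2^{-0.49\alpha\cdot0.99w}.$$
Finally, $0.49\cdot0.99/\log7.2>0.17>1/6$, so the right side is at most $\frac12s^{-\alpha/6}$ for $s\geq s_0$.
\end{proof}

\section{Optimality of the Fourier Basis}\label{sec:transfer}
A basis can always be adapted to one given pair $f,f'$, for example by including a multiple of $f-f'$. We now show that it cannot be adapted to all placements of the pair among $n$ variables.

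\begin{theorem}\label{th:transfer}
For every $\delta\in(0,1]$ there is $C(\delta)=O(\delta^{-1}\log(2/\delta))$ such that the following holds. Let $k\geq2$ and $n\geq k^{C(\delta)}$, and let $\Psi$ be a Bessel family over a product distribution $D_\mu$ on $\pmi^n$. Then there is a set $R\subseteq[n]$ of size $k$ such that every real function $h$ that depends only on the variables in $R$ satisfies
$$\max_{\psi\in\Psi}|\la h,\psi\ra|\leq2\max_{A\subseteq R}\ (1+\delta)^{|A|}\,|\hat h(A)| .$$
\end{theorem}

If $n$ is unrestricted, one can take $\delta=1/k$ and obtain the bound $2e\max_A|\hat h(A)|$. Constant $\delta$ keeps $n$ polynomial in $k$.

We choose $R$ at random and show that the weighted Fourier $\ell_1$ norm of every $\psi$ on subsets of $R$ is at most $2$. A basis has $2^n$ members, so we need a moment bound that can be summed over all of them. Define $\theta>0$ by $(1+\theta)^2=1+\delta$, and let
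$$\rho=\frac1{1+\delta},\qquad q=\left\lceil\frac{\log(4k)}{\log(1+\theta)}\right\rceil,\qquad\eta=\frac{4k}{n},\qquad\lambda=n^{-1/q}.$$
Then $\delta/3\leq\theta\leq\sqrt2-1$ and $6\leq q=O(\delta^{-1}\log k)$. We can therefore choose $C(\delta)$ of the stated order so that $n\geq k^{C(\delta)}$ implies
\begin{equation}\label{eq:n}
4k\,(2/\theta)^q\leq n^{1/3}.
\end{equation}
Let $\xi_1,\ldots,\xi_n\in\{0,1\}$ be independent with mean $\eta$. We start with one variable.

\begin{lemma}\label{lem:twopoint}
For all $a,b\geq0$, $\ \E[(a+\rho\,\xi_1b)^q]\leq(1+1/n)(a^2+\lambda^2b^2)^{q/2}$.
\end{lemma}
\begin{proof}
By homogeneity and continuity we may take $a=1$. For every $v\geq0$,
$$(1+v)^q-1\leq\big((1+\theta)v\big)^q+(2/\theta)^q\,v .$$
Indeed, if $v\geq1/\theta$ then $1+v\leq(1+\theta)v$. If $v\leq1/\theta$, then convexity bounds the left side by $\theta v(1+1/\theta)^q\leq(2/\theta)^qv$. Taking $v=\rho b$ gives
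$$\E[(1+\rho\,\xi_1b)^q]\leq1+\eta(1+\theta)^{-q}b^q+\eta(2/\theta)^qb .$$
Put $y=\lambda b$. Since $(1+\theta)^q\geq4k$, the second summand is at most $b^q/n=y^q$. By (\ref{eq:n}) and $q\geq6$, the third is at most $n^{-2/3}n^{1/q}y\leq y/\sqrt n\leq1/n+y^2$. The lemma follows from
$$1+y^2+y^q\leq(1+y^2)(1+y^{q-2})\leq(1+y^2)^{q/2}.$$
\end{proof}

The extension to $n$ variables is the standard induction from proofs of hypercontractivity \citep[see][]{ODonnell:14}.

\begin{lemma}\label{lem:tensor}
Let $u_A\geq0$ for $A\subseteq[n]$, and let $Y=\sum_Au_A\,\rho^{|A|}\prod_{i\in A}\xi_i$. Then
$$\E[Y^q]\leq e\Big(\sum_A\lambda^{2|A|}u_A^2\Big)^{q/2}.$$
\end{lemma}
\begin{proof}
We show that if $Y$ involves only $\xi_1,\ldots,\xi_j$, then $\|Y\|_q^2\leq(1+1/n)^{2j/q}\sum_A\lambda^{2|A|}u_A^2$. The case $j=0$ is trivial. Otherwise write $Y=Y_0+\rho\,\xi_jY_1$, where $Y_0,Y_1\geq0$ have the same form in $\xi_1,\ldots,\xi_{j-1}$. Applying Lemma~\ref{lem:twopoint} to $\xi_j$ and then the triangle inequality,
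$$\|Y\|_q^2\leq(1+1/n)^{2/q}\,\big\|Y_0^2+\lambda^2Y_1^2\big\|_{q/2}\leq(1+1/n)^{2/q}\big(\|Y_0\|_q^2+\lambda^2\|Y_1\|_q^2\big).$$
This completes the induction. For $j=n$, use $(1+1/n)^n\leq e$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:transfer}:}
Since $\Psi$ is a Bessel family,
\begin{equation}\label{eq:rowcol}
\sum_A\hat\psi(A)^2\leq1\ \mbox{ for every }\psi,\qquad\sum_{\psi\in\Psi}\hat\psi(A)^2\leq\|\phi_A\|_2^2=1\ \mbox{ for every }A.
\end{equation}
Let $R_0=\{i:\xi_i=1\}$ and $Y_\psi=\sum_{A\subseteq R_0}\rho^{|A|}|\hat\psi(A)|$. By Lemma~\ref{lem:tensor}, Jensen's inequality and the first part of (\ref{eq:rowcol}),
$$\E[Y_\psi^q]\leq e\Big(\sum_A\lambda^{2|A|}\hat\psi(A)^2\Big)^{q/2}\leq e\sum_A\lambda^{q|A|}\hat\psi(A)^2=e\sum_An^{-|A|}\hat\psi(A)^2 .$$
Summing over $\psi$ and using the second part of (\ref{eq:rowcol}),
$$\sum_{\psi\in\Psi}\E[Y_\psi^q]\leq e\sum_An^{-|A|}=e(1+1/n)^n\leq e^2 .$$
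So the probability that some $Y_\psi$ exceeds $2$ is at most $e^2/2^q<1/8$. By Chebyshev's inequality, $\pr[|R_0|<k]\leq4k/(3k)^2\leq2/9$. Fix an outcome in which neither event occurs, and let $R$ be any $k$-element subset of $R_0$. If $h$ depends only on the variables in $R$, then $\hat h(A)=0$ unless $A\subseteq R$. Hence, for every $\psi$,
$$|\la h,\psi\ra|\leq\sum_{A\subseteq R}|\hat h(A)|\,|\hat\psi(A)|\leq Y_\psi\cdot\max_{A\subseteq R}\rho^{-|A|}|\hat h(A)|,$$
and $Y_\psi\leq2$. \hfill$\Box$

\section{Applications to Lower Bounds for Learning DNF Expressions}\label{sec:apps}
We first consider learners that see the spectrum in a single basis, which may depend on $n$, $s$ and the distribution. We then allow a sequence of bases.

\subsection{Learning from Spectrum in a Fixed Basis}
As a warm-up, consider the uniform distribution. There $\E[|f-g|]\leq(2s+1)\max_A|\hat f(A)-\hat g(A)|$ for every $s$-term DNF $f$ and bounded $g$ \citep{KalaiST:09,Feldman:12}. No basis lowers the exponent of $s$ in this inequality.

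\begin{corollary}\label{cor:uniform}
Let $\delta\in(0,1]$, $s=2^\ell$ and $n\geq(2s)^{C(\delta)}$. For every Bessel family $\Psi$ over the uniform distribution there is a function $f$ such that $f$ and $-f$ are $s$-term DNF expressions and $|\la f,\psi\ra|\leq4s^{-1+2\delta}$ for all $\psi\in\Psi$.
\end{corollary}
\begin{proof}
The addressing function uses $\ell$ variables to select one of $s$ further variables, and outputs the selected one. It and its negation have $s$ terms. Its nonzero Fourier coefficients have magnitude $1/s$ and degree at most $\ell+1$. Place it on the set $R$ given by Theorem~\ref{th:transfer} with $k=2s$. Then $|\la f,\psi\ra|\leq2(1+\delta)^{\ell+1}/s\leq4s^{-1+2\delta}$.
\end{proof}

\begin{theorem}\label{th:main}
There are absolute constants $s_0,C_0$ such that the following holds for all $c\in(0,1]$, $s\geq s_0$ and $n\geq(s/c)^{C_0}$. For every Bessel family $\Psi$ over $D^c$, and in particular for every orthonormal basis, there are monotone $s$-term DNF expressions $f,f'$ with
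$$\pr[f\neq f']\geq1/6\qquad\mbox{and}\qquad\max_{\psi\in\Psi}|\la f,\psi\ra-\la f',\psi\ra|\leq s^{-\alpha/6}.$$
Consequently, monotone $s$-term DNF cannot be learned over $D^c$ with error $\eps<1/12$ from one spectral query of tolerance $s^{-\alpha/6}$ to a fixed family.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{th:transfer} with $k=\lceil4s/c\rceil$ and $1+\delta=2^{1/200}$. All variables have the same distribution, so the pair from Theorem~\ref{th:pair} can be placed on the resulting set $R$. Taking $h=f-f'$ gives the displayed bounds. The vector $(\la f,\psi\ra)_{\psi\in\Psi}$ is then a valid answer for both targets, and no hypothesis has error below $1/12$ on both. So the learner succeeds with probability at most $1/2$ on one of them.
\end{proof}

By Corollary~\ref{cor:upper} and Theorem~\ref{th:main}, for each fixed $\eps<1/12$ the optimal exponent of $s$ in the accuracy, over all choices of basis, lies between $\alpha/6$ and $\alpha$.

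\subsection{Learning from Adaptively Chosen Bases}\label{sec:adaptive}
The low-degree coefficients of the formulas in Section~\ref{sec:pair} can reveal the blocks, and a second basis could exploit this. Against adaptive learners we use a different, non-monotone family.

\begin{theorem}\label{th:adaptive}
There is an absolute constant $c_0>0$ such that the following holds for $c\leq c_0$ and $n\geq s\geq(2/c)^8$. Suppose that a randomized algorithm learns $s$-term DNF over $D^c$ with error $\eps$, using at most $Q$ adaptive spectral queries of tolerance $\gamma$.
\begin{enumerate}
\item If $\eps=1/s$, then $\max\{Q,1/\gamma\}\geq s^{\Omega(\alpha)}$.
\item If $\eps=1/64$, then $\max\{Q,1/\gamma\}\geq s^{\Omega(\alpha/\log\alpha)}$.
\end{enumerate}
The implied constants are absolute.
\end{theorem}

Part 1 matches Corollary~\ref{cor:upper} up to a constant factor in the exponent. For $s=n$ and $c=2n^{-1/8}$, the two bounds are $n^{\Omega(\log n)}$ and $n^{\Omega(\log n/\log\log n)}$.

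Call $i$ a \emph{point} of $x$ if $x_i=-1$. We give every variable a hidden sign. On part of the domain, the target is the product of the signs of $\ell$ points of the input. The next lemma shows that spectral queries reveal almost nothing about these signs. Its last step is the usual adversary argument for statistical queries \citep{BlumFJKMR:94}.

\begin{lemma}\label{lem:hidden}
Let $H\subseteq\pmi^n$ have probability at least $4\eps$ under $D^c$. For each $x\in H$, let $B(x)$ be a set of $\ell$ points of $x$. For $\sigma\in\pmi^n$, let $f_\sigma$ be a Boolean function that equals $\prod_{i\in B(x)}\sigma_i$ for $x\in H$ and does not depend on $\sigma$ outside $H$. Any algorithm that learns the class $\{f_\sigma\}$ with error $\eps$ from $Q$ spectral queries of tolerance $\gamma$ satisfies
$$Q\gamma^{-4}+\eps^{-4}\geq\tfrac12\,(9p)^{-\ell}.$$
\end{lemma}
\begin{proof}
Let $g$ equal $0$ on $H$ and agree with the functions $f_\sigma$ elsewhere. The sets $H_B=\{x\in H:B(x)=B\}$ are disjoint, and each has probability at most $p^\ell$. Fix a Bessel family $\Psi$ and choose $\sigma$ uniformly. For $\psi\in\Psi$,
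$$X_\psi=\la f_\sigma-g,\psi\ra=\sum_{|B|=\ell}\la\mathbf{1}_{H_B},\psi\ra\prod_{i\in B}\sigma_i$$
is a polynomial of degree at most $\ell$ in $\sigma$. By the Cauchy--Schwarz inequality,
$$\E_\sigma[X_\psi^2]=\sum_B\la\mathbf{1}_{H_B},\psi\ra^2\leq\sum_B\pr[H_B]\cdot\E[\psi^2\mathbf{1}_{H_B}]\leq p^\ell .$$
Bonami's lemma now gives $\E_\sigma[X_\psi^4]\leq(9p)^\ell\,\E_\sigma[X_\psi^2]$. Also $\sum_\psi X_\psi^2\leq\|f_\sigma-g\|_2^2\leq1$ for every $\sigma$. Hence, for $t>0$,
\begin{equation}\label{eq:onequery}
\pr_\sigma\Big[\max_{\psi\in\Psi}|X_\psi|\geq t\Big]\leq t^{-4}\sum_\psi\E_\sigma[X_\psi^4]\leq(9p)^\ell\,t^{-4}.
\end{equation}

Let the oracle answer with $(\la g,\psi\ra)_\psi$ whenever this is valid. Fix the coins of the algorithm and consider the run in which every query is answered in this way. Its queries and its output $h$ do not depend on $\sigma$. By (\ref{eq:onequery}), the actual run differs from it with probability at most $Q(9p)^\ell\gamma^{-4}$. If $h$ has error at most $\eps$, then $\la f_\sigma-g,h\ra\geq\pr[H]-2\eps\geq\eps$. By (\ref{eq:onequery}) for the family $\{h\}$, this has probability at most $(9p)^\ell\eps^{-4}$. Averaging over the coins, the success probability is at most $(9p)^\ell(Q\gamma^{-4}+\eps^{-4})$.
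\end{proof}

\noindent\textbf{Proof of Theorem~\ref{th:adaptive}, part 1:}
Choosing $c_0$ small makes both $\alpha$ and $s$ as large as needed. Take $\ell=\lfloor(\log s)/3\rfloor$ disjoint blocks of $m=\lfloor1/p\rfloor\leq s^{1/8}$ variables. Let $H$ be the event that every block contains exactly one point, and let $B(x)$ be the set of these points. Define $f_\sigma$ on $H$ as in Lemma~\ref{lem:hidden}, and let $f_\sigma=1$ outside $H$. A block has exactly one point with probability $mp(1-p)^{m-1}\geq(1-p)/e\geq1/4$. So $\pr[H]\geq4^{-\ell}\geq4/s$.

The complement of $H$ has a DNF with $\ell+\ell\binom m2$ terms, each stating that a given block has no points or that two given variables of one block are points. For every $y\in\pmi^\ell$ with $\prod_by_b=1$, add the term
\begin{equation}\label{eq:yterm}
\bigwedge_{b\leq\ell}\ \ \bigwedge_{i\in\mathrm{block}\ b,\ \sigma_i\neq y_b}x_i .
\end{equation}
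On $H$, this term holds exactly when the point of each block $b$ has sign $y_b$. The resulting DNF computes $f_\sigma$ and has at most $\ell m^2+2^\ell\leq s$ terms.

For small $c_0$ we have $9p\leq2^{-\alpha/2}$ and $\ell\geq(\log s)/4$. Lemma~\ref{lem:hidden} gives $Q\gamma^{-4}\geq\frac12s^{\alpha/8}-s^4\geq s^{\alpha/9}$. \hfill$\Box$

\medskip
Part 2 needs a set $H$ of constant probability. We construct one in Appendix~\ref{app:constant}.

\begin{thebibliography}{99}
\bibitem[Ben-Or and Linial(1985)]{BenOrLinial:85}
M.~Ben-Or and N.~Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. In \emph{FOCS}, 1985.

\bibitem[Blum et~al.(1994)]{BlumFJKMR:94}
A.~Blum, M.~Furst, J.~Jackson, M.~Kearns, Y.~Mansour, and S.~Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In \emph{STOC}, 1994.

\bibitem[Blum et~al.(1998)]{BlumBL:98}
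A.~Blum, C.~Burch, and J.~Langford. On learning monotone Boolean functions. In \emph{FOCS}, 1998.

\bibitem[Bonami(1970)]{Bonami:70}
A.~Bonami. \'Etude des coefficients de Fourier des fonctions de $L^p(G)$. \emph{Annales de l'Institut Fourier}, 20(2), 1970.

\bibitem[Daniely and Vardi(2021)]{DanielyVardi:21}
A.~Daniely and G.~Vardi. From local pseudorandom generators to hardness of learning. In \emph{COLT}, 2021.

\bibitem[Feldman(2012)]{Feldman:12}
V.~Feldman. Learning DNF expressions from Fourier spectrum. In \emph{COLT}, 2012. Numbering follows arXiv:1203.0594.

\bibitem[Foroughmand-Araabi and Goliaei(2026)]{ForoughmandGoliaei:26}
M.-H.~Foroughmand-Araabi and S.~Goliaei. Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.

\bibitem[Gheorghiu(2027)]{Gheorghiu:27}
A.~Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248, 2027.

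\bibitem[Goldreich and Levin(1989)]{GoldreichLevin:89}
O.~Goldreich and L.~Levin. A hard-core predicate for all one-way functions. In \emph{STOC}, 1989.

\bibitem[Heidari and Khardon(2025)]{HeidariKhardon:25}
M.~Heidari and R.~Khardon. Learning DNF through generalized Fourier representations. arXiv:2506.01075, 2025.

\bibitem[Jackson(1997)]{Jackson:97}
J.~Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. \emph{Journal of Computer and System Sciences}, 55(3), 1997.

\bibitem[Kalai et~al.(2009)Kalai, Samorodnitsky, and Teng]{KalaiST:09}
A.~Kalai, A.~Samorodnitsky, and S.-H.~Teng. Learning and smoothed analysis. In \emph{FOCS}, 2009.

\bibitem[Kushilevitz and Mansour(1993)]{KushilevitzMansour:93}
E.~Kushilevitz and Y.~Mansour. Learning decision trees using the Fourier spectrum. \emph{SIAM Journal on Computing}, 22(6), 1993.

\bibitem[O'Donnell(2014)]{ODonnell:14}
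R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[Valiant(1984)]{Valiant:84}
L.~Valiant. A theory of the learnable. \emph{Communications of the ACM}, 27(11), 1984.
\end{thebibliography}

\appendix
\section{Proof of the Adaptive Bound for Constant Error}\label{app:constant}
The formula of part 1 is true on most inputs, so a disjunction of independent copies would be nearly constant. We replace it by a formula that is rarely true, and for which the inputs that depend on $\sigma$ have probability comparable to that of the accepted inputs. Certifying that a block has two points multiplies the number of terms by about $p^{-2}$. We therefore use shorter blocks, so that few such certificates are needed.

\medskip
\noindent\textbf{Proof of Theorem~\ref{th:adaptive}, part 2:}
Let $L=\log(1/p)$, so that $L\leq\alpha\leq L+1$. We may assume that $L$ is large. Blocks now have $m=\lfloor1/(pL)\rfloor\geq2$ variables. A block is \emph{empty}, \emph{single} or \emph{crowded} according to whether it has no points, one point or more. Let $a$ and $b$ be the probabilities of being single and of being crowded, each divided by the probability $(1-p)^m$ of being empty. Then $a=mp/(1-p)$ and $1+a+b=(1-p)^{-m}\leq e^a$. Consequently,
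\begin{equation}\label{eq:ab}
\frac1{2L}\leq a\leq\frac2L\leq\frac12,\qquad\binom m2p^2\leq b\leq a^2 .
\end{equation}

\emph{One group.} For an integer $\ell\geq1$ to be chosen later, let $j=\lceil2a\ell\rceil\leq\ell$ and $N=\ell+j+\lceil2\ell/a\rceil$. A group consists of $N$ disjoint blocks. It has $u$ single and $v$ crowded blocks with probability
$$\pi(u,v)=\frac{N!}{u!\,v!\,(N-u-v)!}\,a^ub^v(1-p)^{mN}.$$
Call the group \emph{active} if $v\geq j$ and $u+v\leq\ell+j$. Call it \emph{critical} if $(u,v)=(\ell,j)$, and write $\pi=\pi(\ell,j)$. For an active pair $(u,v)$ with $u\geq1$,
$$\frac{\pi(u-1,v+1)}{\pi(u,v)}=\frac{ub}{(v+1)a}\leq\frac{\ell a}{j}\leq\frac12,\qquad\frac{\pi(u-1,v)}{\pi(u,v)}=\frac{u}{(N-u-v+1)a}\leq\frac12 .$$
Every active pair is reached from $(\ell,j)$, through active pairs, by $v-j$ steps of the first kind followed by $\ell+j-u-v$ steps of the second kind. Summing two geometric series shows that a group is active with probability at most $4\pi$.

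\emph{The target.} Take $M=\lceil1/(8\pi)\rceil\leq2/\pi$ disjoint groups. Let $H$ be the event that exactly one group is active and that this group is critical. Then
$$\pr[H]\geq M\pi\big(1-4\pi(M-1)\big)\geq1/16 .$$
For $x\in H$, let $B(x)$ consist of the points in the $\ell$ single blocks of the critical group, and let $f_\sigma(x)=\prod_{i\in B(x)}\sigma_i$. Outside $H$, let $f_\sigma=1$ exactly when some group is active. The hypotheses of Lemma~\ref{lem:hidden} hold with $\eps=1/64$.

\emph{A DNF for the target.} A \emph{$(u',v')$-term} of a group requires two specified points in each of $v'$ specified blocks, leaves $u'$ further specified blocks free, and requires the remaining blocks to be empty. The OR of all $(u',v')$-terms is the event that $v\geq v'$ and $u+v\leq u'+v'$. In particular, being active is the OR of the $(\ell,j)$-terms, whose number is
$$S=\frac{N!}{\ell!\,j!\,(N-\ell-j)!}\binom m2^j .$$
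Then $f_\sigma$ is the OR of the following terms.
\begin{enumerate}
\item All conjunctions of two $(\ell,j)$-terms from different groups. These express that at least two groups are active. There are at most $(MS)^2$ of them.
\item All $(\ell-1,j)$-terms and $(\ell-1,j+1)$-terms. These express that some group is active but not critical. There are at most $MS(1+\ell m^2)$ of them.
\item Each $(\ell,j)$-term, conjoined with each term of the form (\ref{eq:yterm}) on its $\ell$ free blocks with $\prod_by_b=1$. There are at most $MS\,2^\ell$ of them.
\end{enumerate}
Indeed, every listed term implies that some group is active, so the first two kinds give the correct value outside $H$. On $H$ the terms of the first two kinds are false. Exactly one choice of free blocks is then compatible with a true $(\ell,j)$-term, namely the single blocks of the critical group. So a term of the third kind holds exactly when $\prod_{i\in B(x)}\sigma_i=1$.

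\emph{Size.} By (\ref{eq:ab}), $aN\leq a(2\ell+1)+2\ell\leq4\ell$ and $p^{-2j}\leq p^{-2}\,2^{4a\ell L}\leq p^{-2}\,2^{8\ell}$. Therefore
$$MS\leq\frac{2S}{\pi}\leq2a^{-\ell}p^{-2j}e^{aN}\leq2p^{-2}\big(2^9e^4L\big)^\ell .$$
Since $m\leq1/p$ and $N\leq S$, both the number of terms and the number $MNm$ of variables are at most $p^{-4}L^{C_1\ell}$ for an absolute constant $C_1$. Choose
$$\ell=\left\lfloor\frac{\log s}{2C_1\log L}\right\rfloor .$$
Because $s\geq p^{-8}$, both numbers are at most $s\leq n$. For small $c_0$ we also have $\ell\geq1$, so $\ell=\Omega(\log s/\log\alpha)$. Lemma~\ref{lem:hidden} now gives
$$Q\gamma^{-4}\geq\tfrac12\,2^{\alpha\ell/2}-64^4=s^{\Omega(\alpha/\log\alpha)} .$$
\hfill$\Box$

\end{document}
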